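# Causal Discovery from Soft Interventions with Any Knowledge of the Targets: Characterization, Learning, and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimenters usually know something about which variables their interventions affect. With latent confounders, this knowledge can orient edges that the data alone leave undecided. Jaber, Kocaoglu, Shanmugam and Bareinboim proved that Ψ-FCI is complete when nothing is known about the targets of soft interventions, and they left the case of known targets open. We extend their completeness theorem to any level of knowledge, from none to full. First, we characterize the ancestral graphs that remain possible. Second, we give a sound and complete algorithm that finds every invariant edge mark and every invariant ancestral relation. It does not enumerate the equivalence class. Its cost beyond Ψ-FCI is a polynomial times a width $w$, which counts the ways of attributing changes at non-targets to possible targets. Third, we prove a dichotomy for known targets with an observational baseline: complete orientation takes polynomial time for single-variable experiments, and is coNP-complete once two-variable experiments are allowed. Under the Exponential Time Hypothesis, the factor $w$ cannot be reduced to $w^{o(1)}$.

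## 1 Introduction

Data rarely determine a causal graph, so a discovery algorithm aims at an equivalence class. The algorithm is *complete* if it reports every edge mark shared by the class. For soft interventions with latent confounders and unknown targets, Jaber et al. [1] characterized the class and proved that their algorithm Ψ-FCI is complete [1, Thm. 3].

Knowledge of the targets shrinks the class. Take the graph $W\leftarrow X\to Y$ with a latent confounder of $X$ and $Y$, observed before and after an experiment on $\{W,X\}$. Here Ψ-FCI orients neither edge. Yet both edges are determined by the single fact that $Y$ was not a target (Example 1).

For fully known targets, Kocaoglu et al. [2] gave sound orientation rules, and completeness was posed as an open question in [1, Appx. C.1]. Zhou and Kocaoglu [3] recently showed that those rules are incomplete. They gave a complete exhaustive method and a faster method based on additional rules. We ask whether enumeration can be avoided, whether any efficient rule set can be complete, and what follows from partial knowledge. Appendix C compares our results with earlier work. Our contributions are:

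1. A graphical characterization of the equivalence class under arbitrary target knowledge (Theorem 1).
2. A sound and complete algorithm for this class, with running time linear in the width (Theorem 2). The completeness theorem of [1] is the case of empty knowledge and adjacent pairs.
3. Hardness results showing that no polynomial-time rule set is complete for known targets unless P = NP (Theorem 3).

## 2 Preliminaries

**Causal Graphs:** A causal graph $\mathcal D$ is an acyclic mixed graph over $n$ observed variables $\mathbf V$, with latent confounders drawn as bidirected edges. A pair may carry both a directed and a bidirected edge. There is no selection bias. Every node is its own ancestor and descendant. A directed edge *enters* a set if its head is inside and its tail is outside.

**Ancestral Graphs:** A *collider path* is a path whose interior nodes are all colliders; a single edge qualifies. It is *inducing* if each interior node is an ancestor of an endpoint. The maximal ancestral graph $\mathrm{MAG}(\mathcal G)$ joins two nodes when $\mathcal G$ has an inducing path between them. The mark at an endpoint is a tail if that endpoint is an ancestor of the other, and an arrowhead otherwise [8]. Markov equivalence of MAGs amounts to agreement on the skeleton, on the unshielded colliders, and on the collider status of the discriminated node on every common discriminating path [6].

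**Soft Interventions:** We observe $m$ distributions generated by a pair $\langle\mathcal D^*,\mathcal I^*\rangle$, and assume c-faithfulness and the sample limit as in [1]. For targets $\mathcal I=\langle \mathbf I_1,\dots,\mathbf I_m\rangle$, the set $\mathbf I_i\Delta\mathbf I_j$ consists of the variables whose mechanisms differ between distributions $i$ and $j$. The graph $\mathrm{Aug}_{\mathcal I}(\mathcal D)$ adds, for each pair $\{i,j\}$, a source node $F_{ij}$ with children $\mathbf I_i\Delta\mathbf I_j$. Its MAG is the *$\mathcal I$-MAG*. We write $\mathcal F$ for the F-nodes and $\mathbf N=\mathbf V\cup\mathcal F$. By [1, Thm. 1], two pairs are Ψ-Markov equivalent exactly when their $\mathcal I$-MAGs are Markov equivalent.

**The Ψ-PAG:** Let $\mathcal P$ be the output of Ψ-FCI. Let $[\mathcal P]$ be the set of MAGs that are Markov equivalent to the true $\mathcal I$-MAG and have no arrowhead at an F-node. We write

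- $X\lhd Y$ if $\mathcal P$ has $X\to Y$ or $X\circ\!\!\to Y$;
- $X-Y$ if $\mathcal P$ has the circle edge $X\circ\!\!-\!\!\circ Y$;
- $X\unlhd Y$ if $X\lhd Y$ or $X-Y$.

All other edges of $\mathcal P$ are bidirected. A *bucket* is a connected component of the circle edges, possibly a single node. A *basic orientation* turns every $X\lhd Y$ into $X\to Y$ and orients each bucket as a DAG without unshielded colliders. We use these facts from [1, Thm. 2, Lemmas 1 and 3–5]:

- **(P1)** Every graph in $[\mathcal P]$ has the skeleton and non-circle marks of $\mathcal P$, and its unshielded colliders are oriented in $\mathcal P$.
- **(P2)** All edges inside a bucket are circle edges. For $X,Y$ in one bucket, $R\lhd X$ iff $R\lhd Y$, and $R\leftrightarrow X$ iff $R\leftrightarrow Y$ in $\mathcal P$.
- **(P3)** Basic orientations exist, and all belong to $[\mathcal P]$.

They imply one more:

- **(P4)** If $X\unlhd W\unlhd Y$, at least one step is $\lhd$, and $X,Y$ are adjacent, then $X\lhd Y$.

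Indeed, if $W-Y$, this is (P2). If $X-W$, then $Y$ is outside their bucket, and an arrowhead at $X$ from $Y$ would give one at $W$. If both steps are $\lhd$, a basic orientation has $X\to Y$, and $X-Y$ would give $W\lhd X$.

## 3 Interventional Equivalence with Target Knowledge

**Definition 1 (Target Knowledge).** Target knowledge is a set $\mathcal K$ of *positive* statements $V\in\mathbf I_i\Delta\mathbf I_j$ and *negative* statements $V\notin\mathbf I_i\Delta\mathbf I_j$, all true of $\mathcal I^*$. A *member* is the $\mathcal I$-MAG of a pair that is Ψ-Markov equivalent to $\langle\mathcal D^*,\mathcal I^*\rangle$ and whose targets satisfy $\mathcal K$.

Unknown targets correspond to $\mathcal K=\emptyset$, and known targets to the set of all true statements. If distribution 1 is observational, "$V$ is not a target of experiment $i$" reads $V\notin\mathbf I_1\Delta\mathbf I_i$.

An F-node can be adjacent to a non-target only through confounding. We therefore need to know which edges can be confounded together. For a set $E$ of pairs in $\mathbf V$, let $\mathcal M+E$ be $\mathcal M$ with a bidirected edge on every pair of $E$, in addition to its own edges. We identify an edge with its pair of endpoints when convenient.

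**Definition 2 (Safe Sets).** Write $\mathcal G\equiv\mathcal G'$ if, for all $X,Y,\mathbf W$, one graph has a collider path from $X$ to $Y$ with interior in $\mathbf W$ exactly when the other does. A set $E$ is *safe* for a MAG $\mathcal M$ if $\mathcal M+E\equiv\mathcal M$.

Subsets of safe sets are safe.

**Lemma 1.** *Let $\mathcal M$ be a MAG over $\mathbf N$ with no arrowhead at an F-node, and let $\mathcal I$ satisfy $\mathbf I_i\Delta\mathbf I_j\subseteq\mathrm{Adj}(F_{ij})$ for all $i,j$. Then $\mathcal M$ is the $\mathcal I$-MAG of some pair $\langle\mathcal D,\mathcal I\rangle$ if and only if it has a safe set $B$ of directed edges such that each $Y\in\mathrm{Adj}(F_{ij})\setminus(\mathbf I_i\Delta\mathbf I_j)$ is the head of an edge of $B$ with tail in $\mathbf I_i\Delta\mathbf I_j$.*

For partial knowledge, we use the largest targets allowed. For each variable $V$, take the equivalence relation on $\{1,\dots,m\}$ generated by the pairs $i,j$ for which $F_{ij}$ is not adjacent to $V$ in $\mathcal P$, or $\mathcal K$ states $V\notin\mathbf I_i\Delta\mathbf I_j$. For $F=F_{ij}$, let $\mathbf K_F$ be the set of variables for which $i$ and $j$ are inequivalent. Then $\mathbf K_F\subseteq\mathrm{Adj}(F)$. For known targets, $\mathbf K_F$ is the true symmetric difference.

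**Definition 3 (Selections and Width).**

- A *demand* at $Y$ is a pair $(F,Y)$ with $Y\in\mathrm{Adj}(F)\setminus\mathbf K_F$.
- Its *candidates* are the nodes $X\in\mathbf K_F$ such that $X\unlhd Y$ and every $R$ with $R\,{*\!\!\to}X$ in $\mathcal P$ is adjacent to $Y$.
- The *requirements* at $Y$ are the distinct inclusion-minimal candidate sets of demands at $Y$.
- A *selection* is a set of edges $X\to Y$ obtained by choosing, for every $Y$, one node $X$ from each requirement at $Y$.
- The *width* $w$ is the product of the sizes of all requirements.

There are at most $w$ selections. For every demand $(F,Y)$, each selection contains an edge from $\mathbf K_F$ to $Y$.

**Theorem 1 (Characterization).** *A MAG $\mathcal M$ is a member if and only if $\mathcal M\in[\mathcal P]$ and some selection consists of directed edges of $\mathcal M$ and is safe for $\mathcal M$.*

**Example 1.** In the introductory example, $\mathcal P$ has $W-X-Y$, and $F$ points to all three nodes. The only demand is $(F,Y)$, and the only selection is $\{X\to Y\}$. An arrowhead at $X$ from $W$ would make it unsafe, because of the collider path $W{*\!\!\to}X\leftrightarrow Y$. So the true $\mathcal I$-MAG is the only member. Imposing the orientation $X\to Y$ as ordinary background knowledge would have left $W-X$ undecided.

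**Proposition 1.** *(a) If $\mathcal K$ has $s$ negative statements, then $w\le n^{s^2}$; in particular $w=1$ for unknown targets. (b) If the targets are known, one is empty, and each has at most one variable, then $w=1$. (c) If every $|\mathbf K_F|\le k$ and $d$ requirements have more than one element, then $w\le k^d$.*

## 4 Learning Algorithm: Soundness, Completeness, and Cost

One selection can be compatible with exponentially many members. The following constructions handle them together. For a set $T$ of pairs, let $T[X]$ consist of $X$ and the nodes paired with it. Let $\binom{\mathbf H}{2}$ denote all pairs in $\mathbf H$.

**Definition 4 (Closure).** A set $T$ of pairs is *closed* if it contains the bidirected edges of $\mathcal P$, and $T[X]\subseteq T[Y]$ whenever $X\unlhd Y$ and $XY\in T$. The least closed superset of $E$ is $\mathrm{cl}(E)$. A set $T$ *fits* a basic orientation $\mathcal L$ if its pairs are adjacent and, whenever $X\unlhd Y$ and $XY\in T$, every $\mathcal L$-parent of $X$ other than $Y$ is adjacent to $Y$.

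Fitting splits into two conditions. Call $T$ *clean* if its pairs are adjacent and $R\lhd X\unlhd Y$ with $XY\in T$ implies that $R$ is adjacent to $Y$. Let $O(T)$ consist of the edges $X\to R$ such that $X-R$ and some $Y\neq R$, not adjacent to $R$, has $X\unlhd Y$ and $XY\in T$. Then $T$ fits $\mathcal L$ exactly when $T$ is clean and $\mathcal L$ contains $O(T)$.

**Definition 5 (Loose Edges).** Fix a selection $B$ and put $T_0=\mathrm{cl}(B)$. For $Z\in\mathbf V$ with $Z\lhd Y$, let $\mathbf\Lambda(Z,Y)$ be the connected component of $Z$ in the graph formed by $T_0$ on $\{U:U\lhd Y\}$. The edge $Z\lhd Y$ is *loose* if, for all $U\in\mathbf\Lambda(Z,Y)$, we have $T_0[U]\subseteq\mathbf\Lambda(Z,Y)\cup T_0[Y]$ and every $R\lhd U$ is adjacent to $Y$.

Let $O$ be a set of edges $X\to Y$ with $X\unlhd Y$. A node $Z$ is *removable* from $\mathbf S'$ under $O$ if its circle neighbours in $\mathbf S'$ are pairwise adjacent and no edge of $O$ leads from $Z$ to $\mathbf S'$. The routine EXTEND$(O)$ is the elimination procedure of Dor and Tarsi [12]. It deletes removable nodes from $\mathbf N$ one at a time and fails if it gets stuck. Otherwise it returns the basic orientation in which each circle edge points to the endpoint deleted first.

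---

**Algorithm 1** $\mathcal K$-FCI

1. Run Ψ-FCI to obtain $\mathcal P$, and compute the requirements.
2. For each selection $B$ and all distinct $A,C\in\mathbf V$:
   - If $\mathrm{cl}(B)$ is clean, run EXTEND$(B\cup O(\mathrm{cl}(B))\cup\{A\to R\})$ for each $R$ with $A\unlhd R$. If $A$ is an ancestor of $C$ in a returned graph, record YES$(A,C)$.
   - If CUT$(B,A,C)$ is true, record NO$(A,C)$.
3. On each edge between $A,C\in\mathbf V$, put at $A$ a tail if only YES$(A,C)$ is recorded, an arrowhead if only NO$(A,C)$ is, and a circle if both are.

**Function** CUT$(B,A,C)$. Set $\mathbf S=\mathcal F\cup\{C\}$ and repeat:

1. Put $\mathbf H=\{Y\in\mathbf S:A\lhd Y\}$, $T=\mathrm{cl}(B\cup\binom{\mathbf H}{2})$ and $O=B\cup O(T)$. If $A\in\mathbf S$ or $T$ is not clean, return false.
2. Put $\mathbf S'=\mathbf N$. While possible, delete a node $Z\in\mathbf S'\setminus\mathbf S$ that is removable under $O$ and passes the following test for every $Y\in\mathbf S$ with $Z\lhd Y$: the edge is loose, $Y\in\mathbf H$, and all circle neighbours of $Z$ in $\mathbf S'$ are adjacent to $Y$.
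3. If $\mathbf S'=\mathbf S$, return whether EXTEND$(O)$ succeeds. Otherwise set $\mathbf S=\mathbf S'$.

---

**Theorem 2 ($\mathcal K$-FCI Soundness and Completeness).** *For any target knowledge, Algorithm 1 records* YES$(A,C)$ *exactly when $A$ is an ancestor of $C$ in some member, and* NO$(A,C)$ *exactly when $A$ is a non-ancestor of $C$ in some member. Its output therefore has precisely the marks common to all members. After Ψ-FCI, it performs no statistical tests and takes time $w\cdot\mathrm{poly}(n,m)$.*

### 4.1 Completeness

Basic orientations suffice to witness that one node can be an ancestor of another. Witnessing non-ancestry is harder. It may require turning many edges into bidirected ones while keeping every demand served. The following certificate describes how this can be done.

**Definition 6 (Cut).** A *cut* for $(B,A,C)$ is a set $\mathbf S\subseteq\mathbf N$ together with a basic orientation $\mathcal L$ containing $B$ such that, with $\mathbf H=\{Y\in\mathbf S:A\lhd Y\}$:

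- **(C1)** $\mathcal F\cup\{C\}\subseteq\mathbf S$, $A\notin\mathbf S$, and neither an edge of $B$ nor a circle edge as oriented in $\mathcal L$ enters $\mathbf S$.
- **(C2)** For every edge $Z\lhd Y$ entering $\mathbf S$, the edge is loose, $Y\in\mathbf H$, and all $\mathcal L$-parents of $Z$ are adjacent to $Y$.
- **(C3)** $\mathrm{cl}(B\cup\binom{\mathbf H}{2})$ fits $\mathcal L$.

**Proposition 2.** *Node $A$ is a non-ancestor of $C$ in some member if and only if there is a cut for $(B,A,C)$ for some selection $B$.*

The main step of the proof replaces an arbitrary selection certifying a member by one for which all entering edges are loose. Since looseness depends only on $B$, the set $\mathbf S$ can then be found without backtracking.

### 4.2 Computational Limits

**Theorem 3 (Hardness).** *Given $\mathcal P$ and fully known targets, deciding whether a given mark is a tail in all members is coNP-complete. This holds in each of the following settings, even if a generating causal graph is also given:*

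*(a) an observational distribution and experiments on pairwise disjoint sets of two variables;*

*(b) an observational distribution and one experiment on three variables.*

*Under the Exponential Time Hypothesis, no algorithm decides the problem in time $w^{o(1)}\mathrm{poly}(n,m)$.*

Combining Proposition 1(b) with Theorems 2 and 3 gives a dichotomy.

**Corollary 1.** *Suppose an observational distribution is available and each experiment has at most $k$ known targets. Given $\mathcal P$, all invariant marks can be found in polynomial time if $k=1$. For every $k\ge2$, deciding whether a mark is invariant is coNP-complete.*

## 5 Conclusion

We extended the completeness of Ψ-FCI to arbitrary knowledge of the targets and to all ancestral relations. Beyond Ψ-FCI, the only exponential cost is choosing which target explains each change at a non-target, and this cost is unavoidable in general under standard assumptions. We have not settled the complexity of a bounded number of two-variable experiments, and we do not treat selection bias or finite samples.

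## A Proofs of Section 3

Adding or deleting a directed edge parallel to a bidirected edge preserves $\equiv$, since a collider path can use the bidirected edge instead. The next lemma is a form of the criterion in [9].

**Lemma 2.** *Two MAGs are Markov equivalent if and only if they are related by $\equiv$.*

*Proof.* The three conditions for Markov equivalence pass to the induced subgraphs on $\mathbf W\cup\{X,Y\}$, which are MAGs. In such a subgraph, $X$ and $Y$ are m-connected given all other nodes exactly when a collider path joins them. This proves necessity.

Conversely, $\equiv$ with $|\mathbf W|\le1$ gives the same skeleton and unshielded colliders. Let $\langle X,\dots,W,Z,Y\rangle$ be discriminating for $Z$ in both graphs, with $Z$ a collider in the first. The second graph then has a collider path between the nonadjacent nodes $X,Y$ on a subset of these nodes. The node next to $Y$ on it is not a parent of $Y$, so it is $Z$. Thus $Z$ is not an ancestor of $Y$. Since $W\to Y$, the node $Z$ is a collider on the discriminating path in the second graph too. ∎

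Call a set $E$ of adjacent pairs *nested* for $\mathcal M$ if it contains the bidirected edges of $\mathcal M$, and each $X\to Y$ in $\mathcal M$ with $XY\in E$ satisfies
$$\mathrm{Pa}(X)\subseteq\mathrm{Pa}(Y),\qquad E[X]\subseteq E[Y].$$
Let $\mathrm{Tie}(\mathcal G)$ be the set of pairs $XY$ joined in $\mathcal G$ by a bidirected path on which every node is an ancestor of $X$ or $Y$.

**Lemma 3.** *(a) Nested sets are safe. (b) $\mathrm{Tie}(\mathcal G)$ is nested for $\mathrm{MAG}(\mathcal G)$. (c) If $E$ is safe for $\mathcal M$, then $\mathrm{MAG}(\mathcal M+E)=\mathcal M$.*

*Proof.* (a) Among collider paths of $\mathcal M+E$ with given endpoints and interior in $\mathbf W$, take a shortest one, with the fewest edges outside $\mathcal M$. Suppose it uses an added edge $X\leftrightarrow Y$, where $X\to Y$ in $\mathcal M$. If $X$ is an endpoint, use $X\to Y$ instead. Otherwise the other neighbour $R$ of $X$ on the path has $R\to X$ or $R\leftrightarrow X$. Nestedness gives $R\to Y$ or $R\leftrightarrow Y$, respectively, which shortens the path. Both cases contradict our choice.

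(b) Pairs in $\mathrm{Tie}(\mathcal G)$ are adjacent in the MAG. If an inducing path leaves an endpoint by a tail, acyclicity makes that endpoint an ancestor of the other. Hence bidirected edges of the MAG come from bidirected inducing paths and lie in $\mathrm{Tie}(\mathcal G)$.

Now let $X\to Y$ in the MAG with $XY\in\mathrm{Tie}(\mathcal G)$. If $RX\in\mathrm{Tie}(\mathcal G)$ and $R\ne Y$, concatenation gives a bidirected walk from $R$ to $Y$ among their ancestors, so $RY\in\mathrm{Tie}(\mathcal G)$. If $R\to X$ in the MAG, an inducing path from $R$ to $X$ ends with an arrowhead at $X$. Appending the bidirected path to $Y$ and removing loops gives an inducing path from $R$ to $Y$. So $R\to Y$.

(c) The graphs $\mathcal M+E$ and $\mathcal M$ have the same ancestral relations. By $\equiv$, an inducing path in the former yields one in the latter, so its endpoints are adjacent in $\mathcal M$. ∎

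**Lemma 4.** *Let $E$ be safe for $\mathcal M$. Obtain $\mathcal G$ from $\mathcal M+E$ by deleting some directed edges whose pairs lie in $E$. Then $\mathcal M'=\mathrm{MAG}(\mathcal G)$ is Markov equivalent to $\mathcal M$ and contains the remaining directed edges, and $E$ is safe for $\mathcal M'$.*

*Proof.* We have $\mathcal G\equiv\mathcal M+E\equiv\mathcal M$. Inducing paths of $\mathcal G$ are inducing in $\mathcal M+E$, so $\mathcal G$, $\mathcal M'$ and $\mathcal M$ have the same adjacencies by Lemma 3(c). Each edge of $\mathcal M'$ therefore has a parallel edge in $\mathcal G$ with at least its arrowheads, and collider paths of $\mathcal M'$ give collider paths of $\mathcal G$. Conversely, $\mathcal G\subseteq\mathcal M'+\mathrm{Tie}(\mathcal G)\equiv\mathcal M'$. Hence $\mathcal M'\equiv\mathcal M$, and Lemma 2 applies. Finally, $E\subseteq\mathrm{Tie}(\mathcal G)$ is safe for $\mathcal M'$. ∎

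*Proof of Lemma 1.* Suppose $\mathcal M=\mathrm{MAG}(\mathcal G)$ with $\mathcal G=\mathrm{Aug}_{\mathcal I}(\mathcal D)$. Let $B$ consist of the directed edges of $\mathcal M$ that lie in $\mathrm{Tie}(\mathcal G)$. It is safe by Lemma 3. For $Y$ as in the statement, an inducing path from $F_{ij}$ to $Y$ starts with $F_{ij}\to X$, where $X\in\mathbf I_i\Delta\mathbf I_j$. Its interior consists of ancestors of $Y$, so by acyclicity the part from $X$ to $Y$ is bidirected. Thus $X\to Y$ belongs to $B$.

Conversely, let $\mathcal D$ be the restriction of $\mathcal M+B$ to $\mathbf V$. Then $\mathrm{Aug}_{\mathcal I}(\mathcal D)\subseteq\mathcal M+B$. Each missing edge $F\to Y$ is replaced by a directed path $F\to X\to Y$ and an inducing path $F\to X\leftrightarrow Y$. So no ancestral relation or adjacency is lost, and none is gained by Lemma 3(c). ∎

*Proof of Theorem 1.* Let $\mathcal M$ be a member with targets $\mathcal I$. Equality of mechanisms is an equivalence relation containing the generating pairs used to define $\mathbf K_F$. Hence $\mathbf I_i\Delta\mathbf I_j\subseteq\mathbf K_{F_{ij}}$. The set $B$ of Lemma 1 thus contains, for each demand $(F,Y)$, an edge $X\to Y$ with $X\in\mathbf K_F$. By (P1), $X\unlhd Y$. If $R\,{*\!\!\to}X$ in $\mathcal P$, safety applied to $R\,{*\!\!\to}X\leftrightarrow Y$ makes $R$ adjacent to $Y$. So $X$ is a candidate, and $B$ contains a selection.

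Conversely, give each variable one mechanism per equivalence class. This defines targets whose symmetric differences are the sets $\mathbf K_F$, and any one prescribed distribution can be labelled observational. These targets satisfy the negative statements by construction. They satisfy the positive ones because $\mathbf K_F$ contains the true symmetric difference. Now apply Lemma 1. ∎

*Proof of Proposition 1.* (a) The node $F_{ij}$ is nonadjacent to $Y$ exactly when distributions $i,j$ agree on the mechanisms of $Y$ and of all its ancestors $X$ with $XY\in\mathrm{Tie}(\mathcal D^*)$. This is an equivalence relation $\rho_Y$ on distributions. Demands at $Y$ come only from pairs of $\rho_Y$-classes merged by negative statements, and there are at most $s^2$ such pairs over all $Y$. Every F-neighbour of a candidate $X$ is adjacent to $Y$, so whether $X\in\mathbf K_{F_{ij}}$ depends only on the $\rho_Y$-classes of $i$ and $j$. Hence there are at most $s^2$ requirements.

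(b) Let distribution 1 be observational. Each demand at $Y$ has a candidate $X$ by Theorem 1, and $X$ is the target of some experiment $i$. Then $(F_{1i},Y)$ is a demand with candidate set $\{X\}$. So all requirements are singletons.

(c) This is immediate. ∎

## B Proofs of Section 4

### B.1 Basic Orientations

**Lemma 5.** *Let $\mathcal M\in[\mathcal P]$, and let $E$ be safe for $\mathcal M$ and contain its bidirected edges. Orienting the circle edges along any topological order of $\mathcal M$ gives a basic orientation $\mathcal L$. It contains every directed edge of $\mathcal M$, and $E$ is safe for $\mathcal L$.*

*Proof.* Every arrowhead of $\mathcal L$ is an arrowhead of $\mathcal M$. So $\mathcal L$ contains the directed edges of $\mathcal M$, and by (P1) it has no unshielded collider inside a bucket. The graph $\mathcal L+E$ is $\mathcal M+E$ with directed edges added parallel to bidirected ones. Hence $\mathcal L+E\equiv\mathcal M\equiv\mathcal L$, using (P3) and Lemma 2. ∎

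**Lemma 6.** *A set $E$ is safe for a basic orientation $\mathcal L$ if and only if $\mathrm{cl}(E)$ fits $\mathcal L$.*

*Proof.* A closed set that fits $\mathcal L$ is nested, because $\mathcal L$ is ancestral. Its subsets are therefore safe.

Conversely, by Lemma 3 we may enlarge $E$ to the nested set $\mathrm{Tie}(\mathcal L+E)$. Write $X\Rightarrow Y$ if $X=Y$, or if $X\to Y$ in $\mathcal L$ and $XY\in E$. Nestedness makes this relation transitive. The nodes $Y$ in the bucket of $U$ with $U\Rightarrow Y$ are pairwise joined in $E$, so they form a chain under $\Rightarrow$. Let $\hat U$ be its last element, and put
$$T=\{UW: U\ne W,\ \hat U\in E[\hat W]\}.$$
Since $E[U]\subseteq E[\hat U]$ for all $U$, we have $E\subseteq T$. For $UW\in T$ there are three cases, up to symmetry.

- $U,W$ share a bucket. Then $\hat U,\hat W$ are comparable and hence equal. Buckets have no unshielded colliders, so $U,W$ are adjacent.
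- $\hat U\leftrightarrow\hat W$. Then $U\leftrightarrow W$ by (P2).
- The buckets differ and $\hat U\Rightarrow\hat W$. Then $U\Rightarrow\hat W$, so $U\lhd W$ by (P2).

Thus the pairs of $T$ are adjacent. Moreover, $XY\in T$ and $X\unlhd Y$ imply $\hat X\Rightarrow\hat Y$, which gives $T[X]\subseteq T[Y]$. In that situation, a parent $R\neq Y$ of $X$ is a parent of $\hat Y$. If $Y\ne\hat Y$, the collider $R\to\hat Y\leftarrow Y$ is shielded by (P1). So $R$ is adjacent to $Y$. Therefore $T$ is closed and fits $\mathcal L$, and its subset $\mathrm{cl}(E)$ fits $\mathcal L$ too. ∎

If EXTEND$(O)$ succeeds, its output is a basic orientation containing $O$. Conversely, suppose such an orientation exists. In any nonempty node set, the last node in a topological order of that orientation is removable. So elimination can never get stuck.

### B.2 Proof of Proposition 2

**(If)** Take a cut and put $T_0=\mathrm{cl}(B)$. For $Y\in\mathbf H$, let $\mathbf\Lambda_Y$ be the union of the sets $\mathbf\Lambda(Z,Y)$ over edges $Z\lhd Y$ entering $\mathbf S$. Define
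$$E_0=T_0\cup\tbinom{\mathbf H}{2},\qquad E=E_0\cup\{UY:Y\in\mathbf H,\ U\in\mathbf\Lambda_Y\}.$$
By (C3) and Lemma 6, $E_0$ is safe for $\mathcal L$, and $T_0$ fits $\mathcal L$.

*Step 1: every $\mathcal L$-parent $R$ of a node $U\in\mathbf\Lambda_Y\setminus\mathbf H$ is adjacent to $Y$, and hence is a parent of $Y$.*

Looseness covers $R\lhd U$, and (C2) covers $U\notin\mathbf S$. So assume $R-U$ and $U\in\mathbf S\setminus\mathbf H$. Take a shortest $T_0$-path within $\mathbf\Lambda_Y$ from $U$ to a node outside $\mathbf S\setminus\mathbf H$. One exists by the definition of $\mathbf\Lambda_Y$. Let $U'$ be its second node.

- If $U\leftrightarrow U'$, then $R\leftrightarrow U'$ by (P2). Looseness gives $R\in\mathbf\Lambda_Y\cup T_0[Y]$, so $R$ is adjacent to $Y$.
- If $U\lhd U'$, then fitting and (P4) give $R\lhd U'$, and looseness applies.
- If $U'\unlhd U$, then $T_0[U']\subseteq T_0[U]$, so the path ends at $U'$. If $U'\in\mathbf H$, fitting and (P4) would give $A\lhd U$, contrary to $U\notin\mathbf H$. So $U'\notin\mathbf S$. Now (C2) excludes $U'\lhd U$. Hence $U-U'$, and $\mathcal L$ has $U\to U'$ by (C1). Fitting gives $R\to U'$, and (C2) applies to $U'\lhd Y$.

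*Step 2: $E$ is safe for $\mathcal L$.*

Among collider paths of $\mathcal L+E$ with given endpoints and interior in a given set, take a shortest one, with the fewest edges added by $E\setminus E_0$. Suppose it uses such an edge $U\leftrightarrow Y$, with $Y\in\mathbf H$ and $U\in\mathbf\Lambda_Y$. Then $U\notin\mathbf H$. If $U$ is an endpoint, use $U\to Y$ instead. Otherwise let $R$ be the other neighbour of $U$ on the path. If $R\to U$, Step 1 gives the shortcut $R\to Y$. If $R\leftrightarrow U$, then either $R\in\mathbf H$, or $RU\in T_0$ and so $R\in\mathbf\Lambda_Y\cup T_0[Y]$. In both cases $RY\in E$ is a shortcut. These contradictions show that $\mathcal L+E\equiv\mathcal L+E_0\equiv\mathcal L$.

*Step 3: the member.*

Every directed edge entering $\mathbf S$ has its pair in $E$. Delete these edges from $\mathcal L+E$. No edge of $B$ and no edge at an F-node is deleted, so the resulting MAG is a member by Lemma 4 and Theorem 1. All ancestors of $C$ in it lie in $\mathbf S$, and $A$ does not.

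**(Only if)** Let $\mathcal M$ be a member in which $A$ is not an ancestor of $C$, with a selection $B'$ as in Theorem 1. Let $\mathbf S$ be the set of non-descendants of $A$. Let $E$ consist of $B'$ and the bidirected edges of $\mathcal M$. Apply Lemma 5 with an order listing $\mathbf S$ first. We obtain $\mathcal L$ in which no circle edge enters $\mathbf S$, and $T=\mathrm{cl}(E)$ fits $\mathcal L$ by Lemma 6.

*Step 1: entering edges.*

An edge $Z\to Y$ of $\mathcal L$ entering $\mathbf S$ is bidirected in $\mathcal M$, so $ZY\in T$. By fitting, every $\mathcal L$-parent of $Z$ is a parent of $Y$. Apply this repeatedly, going backwards along a directed path of $\mathcal M$ from $A$ to $Z$. We get $A\lhd Y$, so $Y\in\mathbf H$. Also $AY\in T$ for all $Y\in\mathbf H$, and closure gives $\binom{\mathbf H}{2}\subseteq T$.

*Step 2: reordering.*

For each bucket meeting $\mathbf H$, call its intersection $\mathbf Q$ with $\mathbf S$ a *block*. By (P2), $\mathbf Q\subseteq\mathbf H$. So $\mathbf Q$ is a clique of $T$, and it has no parents elsewhere in its bucket. If $\mathbf Q$ has a node without demands, reorient $\mathbf Q$ acyclically with such a node first. Otherwise leave it unchanged.

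The result, still called $\mathcal L$, is basic. The set $T$ still fits it: a new parent of $X$ lies in $T[X]$, which is contained in $T[Y]$ whenever $X\unlhd Y$ and $XY\in T$. Step 1 is unaffected. Fix a topological order of $\mathcal L$.

*Step 3: a new selection.*

Say that $X$ *supports* $W$ if $X\to W$ in $\mathcal L$, $XW\in T$, and this edge does not enter $\mathbf S$. Closure makes support transitive. Every demand $(F,W)$ has a supporter adjacent to $F$. The selection $B'$ supplies one unless $W$ lies in a reoriented block, and then the first node of the block serves, by (P2).

We construct $B$ by processing heads $W$ in topological order. For each requirement at $W$, fix a demand $(F,W)$ having it as candidate set. Let $W^\circ$ be the *last* supporter of $W$ adjacent to $F$.

- If $W^\circ\in\mathbf K_F$, choose $X=W^\circ$.
- Otherwise $(F,W^\circ)$ is a demand. Choose $X\in\mathbf K_F$ such that $X\to W^\circ$ is already in $B$.

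Add $X\to W$ to $B$. By induction and transitivity, $X$ supports $W$. It is a candidate because $T$ is closed and fits $\mathcal L$. So $B$ is a selection, and $T_0=\mathrm{cl}(B)\subseteq T$. In both cases
$$W^\circ W\in T_0,\tag{1}$$
since in the second case $W^\circ\in T_0[X]\subseteq T_0[W]$. All conditions of a cut now hold, except possibly looseness.

We also have the following property:

(2) For each block $\mathbf Q$, either $\mathbf Q$ is a clique of $T_0$, or every edge of $B$ with head in $\mathbf Q$ has its tail in $\mathbf Q$.

Indeed, if $W\in\mathbf Q$ has a demand and is not first in $\mathbf Q$, then (P2) shows that $W^\circ$ is its immediate predecessor in $\mathbf Q$. If all nodes of $\mathbf Q$ have demands, (1) and closure make $\mathbf Q$ a clique of $T_0$. Otherwise the first node has no demand, and induction along $\mathbf Q$ gives the second alternative.

*Step 4: looseness.*

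Fix $Y\in\mathbf H$ and let $\mathbf D=\{U:U\lhd Y,\ UY\in T\}$. Closure and (P4) give
$$X\unlhd W,\quad XW\in T,\quad W\in\mathbf D\quad\Longrightarrow\quad X\in\mathbf D.\tag{3}$$
Also,
$$U\in\mathbf D,\quad UW\in T,\quad W\notin\mathbf D\cup T_0[Y]\quad\Longrightarrow\quad YW\in T\text{ and }Y\unlhd W.\tag{4}$$
To see (4), note that $W\in T[U]\subseteq T[Y]$, while $W=Y$, $W\lhd Y$ and $W\leftrightarrow Y$ are all excluded.

Call a pair of $T_0$ *good* if, whenever one end is in $\mathbf D$, the other is in $\mathbf D\cup T_0[Y]$. We show that the good pairs form a closed set containing $B$, so that every pair of $T_0$ is good.

*Bidirected edges.* Suppose $U\leftrightarrow W$ in $\mathcal P$ is not good, with $U\in\mathbf D$. Then (4) gives $U\lhd Y\unlhd W$, contradicting (P4).

*Edges of $B$.* Use induction on the head. Suppose $X\to W$, chosen for $(F,W)$, is not good. By (3), $X\in\mathbf D$ and $W\notin\mathbf D\cup T_0[Y]$, so (4) applies.

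- If $W\to Y$ in $\mathcal L$, then $W$ and $Y$ share a block, and $X$ lies outside it. By (2), $W\in T_0[Y]$, a contradiction.
- If $Y\to W$ in $\mathcal L$, then $Y$ supports $W$, since $Y\in\mathbf S$. Fitting applied to $XY$ makes $F$ adjacent to $Y$. So $W^\circ$ does not precede $Y$, and hence $W^\circ\notin\mathbf D$. In particular $W^\circ\ne X$, so $X\to W^\circ$ is an earlier edge of $B$. That edge is good, which gives $W^\circ\in T_0[Y]$. By (1), $Y\in T_0[W^\circ]\subseteq T_0[W]$, again a contradiction.

*The closure rule.* Let $X\unlhd W$, and let $XW$ and $RX$ be good, with $R\ne W$. If $W\in\mathbf D$, then $X\in\mathbf D$ by (3), so $R\in\mathbf D\cup T_0[Y]$. If $R\in\mathbf D$, then $X\in\mathbf D$ or $X\in T_0[Y]$. In the first case $W\in\mathbf D\cup T_0[Y]$, and in the second $Y\in T_0[X]\subseteq T_0[W]$. Thus $RW$ is good.

Finally, let $Z\lhd Y$ enter $\mathbf S$. Then $Z\in\mathbf D$ by Step 1, and closure of $T$ gives $\mathbf\Lambda(Z,Y)\subseteq\mathbf D$. For $U\in\mathbf\Lambda(Z,Y)$, goodness gives $T_0[U]\subseteq\mathbf\Lambda(Z,Y)\cup T_0[Y]$. Fitting makes every $R\lhd U$ adjacent to $Y$. So the edge is loose. ∎

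### B.3 Proof of Theorem 2

**Ancestors.** A graph returned by EXTEND in step 2 of Algorithm 1 is a member, by Lemma 6 and Theorem 1.

Conversely, let $A$ be an ancestor of $C$ in a member $\mathcal M$ with selection $B$. Let $A\to R$ begin a shortest directed path from $A$ to $C$. Apply Lemmas 5 and 6 to $B$ together with the bidirected edges of $\mathcal M$. They show that $\mathrm{cl}(B)$ is clean and that the call for $B$ and $R$ succeeds. The interior nodes of the path are unshielded non-colliders. So the path is directed in every equivalent MAG containing $A\to R$, including the returned one.

**Non-ancestors.** By Proposition 2, it suffices to show that CUT returns true exactly when a cut exists.

Suppose it returns true. Since EXTEND$(O)$ succeeds, the last elimination, which stopped at $\mathbf S$, can be continued through $\mathbf S$ using removability alone. The resulting basic orientation contains $O$, which gives (C3). Nodes outside $\mathbf S$ were deleted first, which gives (C1). The deletion test gives (C2), with looseness covering the parents $R\lhd Z$.

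Now suppose $(\mathbf S^*,\mathcal L^*)$ is a cut. We show that $\mathbf S\subseteq\mathbf S^*$ throughout. This holds initially. While it holds, monotonicity of closure shows that $T$ is clean and that $\mathcal L^*$ contains $O$. If $\mathbf S'\not\subseteq\mathbf S^*$, let $Z$ be the last node of $\mathbf S'\setminus\mathbf S^*$ in a topological order of $\mathcal L^*$. By this choice and (C1), all circle neighbours of $Z$ in $\mathbf S'$ are its $\mathcal L^*$-parents, and no edge of $O$ leads from $Z$ to $\mathbf S'$. So $Z$ is removable, and it passes the test by (C2). Hence deletion stops only when $\mathbf S'\subseteq\mathbf S^*$. The invariant is preserved, and CUT returns true.

**Running time.** The set $\mathbf S$ grows in every round of CUT except the last. Closure, looseness and removability are computable in polynomial time, and there are at most $w$ selections. The claim about marks follows because a MAG edge has a tail at $A$ exactly when $A$ is an ancestor of its other endpoint. ∎

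### B.4 Proof of Theorem 3

A selection for which Algorithm 1 records the opposite relation certifies that a given tail or arrowhead is not invariant. So these problems are in coNP.

For hardness, let $\varphi$ be a 3-CNF formula with $q$ clauses and at least two variables. Each construction gives a layered graph $\mathcal M$, in which directed edges lead to later layers and bidirected edges stay within a layer. Such a graph is a MAG: it is ancestral, and no interior node of a collider path is an ancestor of an endpoint. The orientation phases of Ψ-FCI compute $\mathcal P$ from $\mathcal M$ in polynomial time.

**(a)** Split each clause $\ell_1\vee\ell_2\vee\ell_3$ into the *halves* $(\ell_1,\ell_2)$ and $(\ell_2,\ell_3)$. The variables are $A$, $C$, one node per literal, and six nodes $X_h^1,X_h^2,Z_h^1,Z_h^2,Y_h,Y_h'$ per half $h=(\ell_h^1,\ell_h^2)$. The edges of $\mathcal M$ among them are:

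- $\ell\leftrightarrow\ell'$ for distinct non-complementary literals, and $Y_h\leftrightarrow Y_g$ for $h\ne g$;
- $A\to\ell$ and $A\to Y_h$ for all $\ell,h$;
- $\ell_h^a\to Z_h^a\leftarrow X_h^a$ for $a=1,2$;
- edges into both $Y_h$ and $Y_h'$ from every literal and from $X_h^1,X_h^2,Z_h^1,Z_h^2$;
- edges into $C$ from every other variable.

Each half $h$ has an experiment on $\{X_h^1,X_h^2\}$, whose *reach* is its six nodes and $C$. Each clause with halves $h,g$ has an experiment on $\{Y_h,Y_g\}$, whose reach is $\{Y_h,Y_g,C\}$. The observational distribution has empty reach. The node $F_{ij}$ points to the union of the two reaches. The layers are, in order: the F-nodes; $A$ and the $X$-nodes; the literals; the $Z$-nodes; the $Y$- and $Y'$-nodes; and $C$.

For an assignment $\alpha$ and indices $s(h)\in\{1,2\}$, let $E$ consist of:

- the bidirected edges, all pairs $\ell Y_h$, and all pairs of variables containing $C$;
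- all pairs $AY_h$, and the pairs $A\ell$ with $\ell$ true under $\alpha$;
- all pairs within $\{X_h^a,Z_h^a,Y_h'\}$ for $a=s(h)$, and within $\{X_h^a,Z_h^a,Y_h\}$ for $a\ne s(h)$.

This set is nested. The parent inclusions follow from the edge list. The sets $E[A]$, $E[X_h^a]$ and $E[Z_h^a]$ are cliques of $E$. Finally, $E[\ell]\subseteq E[Y_h]$ and $E[C]=\mathbf V$. So, for any $\alpha$ and $s$, Lemma 1 produces a causal graph with these targets and with $\mathcal I$-MAG $\mathcal M$. We claim that $A\to C$ holds in all members exactly when $\varphi$ is unsatisfiable.

Suppose $\alpha$ satisfies $\varphi$. For each half containing a true literal, choose $s(h)$ so that $\ell_h^{s(h)}$ is true. Let $\mathbf S$ consist of the nodes $Y_h,Z_h^{s(h)}$ for these halves, the true literals, all $X$-nodes, $\mathcal F$ and $C$. Every edge entering $\mathbf S$ has its pair in $E$. Delete these edges from $\mathcal M+E$. Every demand is still served by a directed edge with pair in $E$: the $X$-nodes lie in $\mathbf S$, and each clause has a half with $Y_h\in\mathbf S$. Lemmas 4 and 1 give a member in which $A$ is not an ancestor of $C$.

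Conversely, let $\mathcal M'=\mathrm{MAG}(\mathcal G)$ be such a member, where $\mathcal G$ is its augmented graph, and put $T=\mathrm{Tie}(\mathcal G)$. By the proof of Lemma 1, each demand is served by a directed edge with pair in $T$. So each clause has a half $h$ with $Y_h\to C$. Some $X_h^a$ serves $Y_h'$. It also serves $Z_h^a$, being the only target of that experiment adjacent to $Z_h^a$. Nestedness gives $Z_h^aY_h'\in T$.

An arrowhead at $Z_h^a$ from $Y_h$ would create the collider path $Y_h{*\!\!\to}Z_h^a\leftrightarrow Y_h'$ in $\mathcal M'+T\equiv\mathcal M$. This is impossible, because the triple is an unshielded non-collider in $\mathcal M$. So $Z_h^a\to Y_h$.

Let $v$ be a variable of $\varphi$ other than that of $\ell_h^a$. The triple $\langle v,\ell_h^a,\neg v\rangle$ is an unshielded collider, and $\langle v,\ell_h^a,Z_h^a\rangle$ is an unshielded non-collider. Hence $\ell_h^a\to Z_h^a$ in $\mathcal M'$. Every clause thus contains a literal that is an ancestor of $C$.

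Two complementary literals cannot both be ancestors of $C$. The node $A$ is an unshielded non-collider between them, so it is a parent of one. Therefore $\varphi$ is satisfiable.

**(b)** Add a new variable $z$ positively to every clause. We use the standard colouring gadgets (cf. [13]) to build a graph $\Gamma$ with colour lists in $\{t,f,b\}$.

- Complementary literals are adjacent and have list $\{t,f\}$.
- A *gate* on inputs $u,v$ is a triangle $p,p',o$, with $p$ adjacent to $u$ and $p'$ adjacent to $v$. The output $o$ has list $\{t,f\}$, and $p,p'$ have full lists. If both inputs are $f$, then $o$ must be $f$. Otherwise $o$ can be $t$.
- Each clause is a chain of three gates, whose last output has list $\{t\}$.
- One further vertex $Q$ has list $\{t,b\}$ and is adjacent only to $z$.

There is always a proper colouring with $z$ coloured $t$, and it is easy to construct. There is one with $z$ coloured $f$ exactly when $\varphi$ is satisfiable.

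The variables are the vertices of $\Gamma$ and the three targets $X_t,X_f,X_b$. In $\mathcal M$, the F-node points to every variable, $X_a\to Y$ when $a$ is in the list of $Y$, and $Y\leftrightarrow Y'$ when $Y,Y'$ are nonadjacent vertices of $\Gamma$. For a proper colouring $c$, the bidirected edges and the pairs $X_{c(Y)}Y$ form a nested set. So Lemma 1 supplies a generating graph.

If $\varphi$ is satisfiable, take $c(z)=f$ and $c(Q)=b$. Adding the pair $X_tQ$ keeps the set nested. Deleting $X_t\to Q$ then gives, by Lemmas 4 and 1, a member with $X_t\leftrightarrow Q$.

Conversely, in any member, colour each vertex of $\Gamma$ by a target serving its demand. By Lemma 3(b), vertices of one colour are adjacent in the member, so the colouring of $\Gamma$ is proper. If $\varphi$ is unsatisfiable, $X_t$ must serve $z$. An arrowhead at $X_t$ from $Q$ would then make $Q$ adjacent to $z$ in the member, again by Lemma 3(b). So $X_t\to Q$ is invariant exactly when $\varphi$ is unsatisfiable.

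In this construction $w\le3^{O(q)}$. An algorithm with time $w^{o(1)}\mathrm{poly}(n,m)$ would decide 3-SAT in time $2^{o(q)}$, which the Exponential Time Hypothesis excludes [14]. ∎

## C Connections with Previous Work

### C.1 Jaber et al. [1] and Kocaoglu et al. [2]

The model and facts (P1)–(P3) come from these papers, which build on [6]. The idea that an F-node adjacent to a non-target reveals an inducing path underlies Rule 9 of [2]. Theorem 1 extends [1, Lemma 1], and Theorem 2 extends [1, Thms. 2 and 3].

### C.2 Zhou and Kocaoglu [3] and Hou et al. [5]

The closest work is [3]; our comparison rests on its published summary. It already achieves completeness for fully known targets by exhaustive search. We add partial knowledge, an algorithm whose cost depends on the width and not on the size of the class, and the lower bounds. Hou et al. [5] prove unique identification when every variable receives a single-target intervention, allowing selection bias. Our results apply to arbitrary families of experiments, without selection bias.

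### C.3 Wang and Zhou [4]

For background knowledge that prescribes edge marks, [4] proves hardness with one arrowhead and gives complete rules for tail-only knowledge. Target knowledge constrains which directed edges can be confounded together, and the marks of a MAG do not record this. Our reductions prescribe no marks among the observed variables.

### C.4 Graphical Tools

Nestedness is a joint version of Zhang's notion of an invisible edge [7]. Bellot [11] studied maximally confounded diagrams and observed that invisible edges need not be simultaneously confoundable. Basic orientations play the role of the loyal equivalent graphs of [10]. Lemmas 4 and 5 are versions of the mark changes of [10] that preserve prescribed confounding, and Lemma 5 is close in spirit to the use of these graphs in [11].
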